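\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{defn}{Definition}

\newcommand{\tZ}{\mathsf{Z}}
\newcommand{\tP}{\mathsf{P}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\RHS}{\mathit{RHS}}

\title{The Cap Problem for One-Rule Lynch-Morawska Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hono, Galatage, Gero, Narendran and Subburathinam proved that the cap problem of cryptographic protocol analysis is undecidable for $LM$-systems, a class of convergent rewrite systems with polynomial-time unification. We show that one fixed rule suffices. Our rule has two variables and is written with one unary symbol, one binary symbol and one constant. The intruder starts from a fixed finite set of terms, and may use both function symbols but not the constant. The number of rules, the number of variables and the signature are all minimal.

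This rule is not left-linear. With more variables and symbols we also obtain undecidability for a fixed $LM$-system consisting of one linear rule. There the intruder starts from a single term and may use every symbol that occurs in the rule.
\end{abstract}

\section{Introduction}

The cap problem, or deduction problem, asks whether an intruder can obtain a given message by applying the operations at its disposal to the messages it knows~\cite{AC,ANR}. It can be much harder than unification modulo the same theory. Lynch and Morawska~\cite{LM} gave syntactic conditions under which equational unification takes polynomial time. Hono, Galatage, Gero, Narendran and Subburathinam~\cite{Notes} studied the convergent systems that meet these conditions, under the name $LM$-systems. They proved that such systems have no overlaps, and that their cap problem is nevertheless undecidable \cite[Theorem~5.1]{Notes}.

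The system built in~\cite{Notes} is part of the input. It is linear, has a rule for each instruction of a counter machine, uses up to three variables in a rule, and has a signature that grows with the machine. Hono, Narendran and Veras~\cite{Strings} then showed that the problem is decidable for convergent forward-closed string rewriting systems. More recently, deduction has been shown undecidable for other restricted kinds of convergent system, including graph-embedded systems~\cite{Bunch} and simultaneous variable-lifting systems~\cite{DT}. Its relation to unification and matching is examined in~\cite{EMNR}. We know of no earlier undecidability result for the cap problem modulo a single convergent rule, with or without the Lynch-Morawska conditions.

In Section~\ref{sec:two} we construct a fixed $LM$-system with \emph{one rule and two variables} whose cap problem is undecidable. Its signature consists of a unary symbol, a binary symbol and a constant, and only the constant is withheld from the intruder. The intruder's knowledge is fixed too, so the only input is the target term. In Section~\ref{sec:min} we show that neither the number of variables nor the signature can be reduced. The rule repeats its variables on the left-hand side. In Section~\ref{sec:lin} we give a different construction, with more variables and symbols, of a single \emph{linear} rule with an undecidable cap problem. We do not determine whether one linear rule with two variables is enough.

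Several ideas come from work on other problems. Marcinkowski and Pacholski~\cite{MP,Mar} proved undecidability results for a single Horn clause, and from them we take the idea of making all choices at once in the premises and closing the wrong branches with ground facts. Conway's arithmetical iterations were applied to a single clause in~\cite{DLR}. Control states are stored in two counters in the study of robot games~\cite{NPR}. Simulating all instructions of a machine by one rewrite rule goes back to Dauchet~\cite{Dauchet}. Our setting adds two difficulties: the intruder can build terms without using the rule, and no term may be equal to one of its proper subterms.

\section{Notation and Preliminaries}

We use the terminology of~\cite{Term}. Signatures and rewrite systems are finite. The size of a term $t$ is $|t|$, and its normal form modulo a convergent system is $t{\downarrow}$. A rule is \emph{linear} if neither side repeats a variable. An \emph{innermost redex} is a reducible term whose proper subterms are irreducible. We use forward closure only through the following characterization.

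\begin{theorem}[\cite{BGLN}]\label{thm:fc}
For a convergent system, being forward-closed is equivalent to the property that $t\to t{\downarrow}$ in one step for each innermost redex~$t$.
\end{theorem}

The set $\RHS(R)$ consists of the rules of $R$, read as equations, together with the equations $\sigma(l)\approx\sigma(l')$ obtained as follows: $l\to r$ and $l'\to r'$ are variable-disjoint copies of rules of $R$, possibly of the same rule, $\sigma$ is a most general unifier of $r$ and $r'$, and $\sigma(l)\ne\sigma(l')$.

\begin{defn}[\cite{Notes}]
A convergent system $R$ is an \emph{$LM$-system} if
\begin{itemize}
\item[(i)] its right-hand sides, and the proper subterms of its left-hand sides, are irreducible;
\item[(ii)] it is forward-closed;
\item[(iii)] $\RHS(R)$ is quasi-deterministic: no side of an equation is a variable, the two sides of each equation have different root symbols, and no two equations have the same unordered pair of root symbols;
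\item[(iv)] it is non-subterm-collapsing: no term is equal modulo $R$ to one of its proper subterms.
\end{itemize}
\end{defn}

As in~\cite{ANR}, the intruder has a \emph{repertoire} $\Pi$, a subset of the signature. A \emph{cap} is a term built from symbols of $\Pi$ and holes. The repertoire is left implicit in~\cite{Notes}, but some symbol must be excluded from it, since otherwise every ground term is a cap. The cap problem is the following.

\medskip
\noindent\textbf{Instance:} A convergent system $R$, a repertoire $\Pi$, a finite set $S$ of irreducible ground terms, and an irreducible ground term $M$.

\smallskip
\noindent\textbf{Question:} Can the holes of some cap be filled with elements of $S$ so that the resulting term rewrites to $M$?
\medskip

If so, we call $M$ \emph{deducible}. The deducible terms form a recursively enumerable (r.e.) set. Completeness of r.e.\ sets always refers to many-one reductions.

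\section{Derivations and the Lynch-Morawska Conditions}

We first describe deducibility by inference rules. Given $R$, $\Pi$ and $S$, let $D$ be the set of ground terms that have a finite derivation by the following rules.
\begin{itemize}
\item[(K)] Every element of $S$ is in $D$.
\item[(C)] If $h\in\Pi$ has arity $n\ge0$ and $t_1,\dots,t_n\in D$, then $h(t_1,\dots,t_n)\in D$.
\item[(R)] If $h(l_1,\dots,l_n)\to r$ is in $R$, $h\in\Pi$ and $\sigma(l_1),\dots,\sigma(l_n)\in D$, then $\sigma(r)\in D$.
\end{itemize}

\begin{lemma}\label{lem:D}
Let $R$ be convergent and forward-closed. An irreducible ground term is deducible if and only if it is in $D$.
\end{lemma}

\begin{proof}
By induction on derivations, each element of $D$ is equal modulo $R$ to a filled cap. If the element is irreducible, it is the normal form of that filled cap.

Conversely, we show by induction on caps that the normal form of every filled cap is in $D$. For a hole this is (K). Otherwise the filled cap is $h(t_1,\dots,t_n)$ with $h\in\Pi$ and each $t_i{\downarrow}\in D$. If $h(t_1{\downarrow},\dots,t_n{\downarrow})$ is irreducible, we use (C). If not, it is an innermost redex. By Theorem~\ref{thm:fc} it reaches its normal form in one step, necessarily at the root, and we use (R).
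\end{proof}

Next we give a criterion for a single rule to be an $LM$-system.

\begin{defn}
A rule $f(l_1,\dots,l_n)\to r$ is \emph{plain} if $r$ is linear and not a variable, both sides have the same variables, and $f$ occurs in none of $l_1,\dots,l_n,r$. For such a rule we write $t\triangleright t'$ if either $t'$ is an immediate subterm of $t$, or $t=\sigma(r)$ and $t'=\sigma(l_i)$ for some $\sigma$ and~$i$.
\end{defn}

\begin{lemma}\label{lem:plain}
A plain rule for which $\triangleright$ has no cycle forms an $LM$-system.
\end{lemma}

\begin{proof}
Every rewrite step lowers the number of occurrences of $f$, and there are no nontrivial critical pairs. Hence the system is convergent. Condition (i) holds because the terms concerned do not contain~$f$. If $\sigma(f(l_1,\dots,l_n))$ is an innermost redex, then $\sigma$ maps the variables of the rule to irreducible terms. Since $r$ does not contain $f$, the term $\sigma(r)$ is irreducible, which gives~(ii).

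A unifier of $r$ with a renamed copy identifies every variable of the rule with its copy, and therefore makes the two left-hand sides equal. So $\RHS(R)$ contains only the rule itself, and (iii) follows.

For (iv), let $t=h(t_1,\dots,t_k)$ be any term. The term $h(t_1{\downarrow},\dots,t_k{\downarrow})$ either equals $t{\downarrow}$, or has the form $\sigma(f(l_1,\dots,l_n))$ with $\sigma(r)=t{\downarrow}$. In both cases $t{\downarrow}\triangleright t_i{\downarrow}$ for all $i$. Thus $t{\downarrow}\triangleright^+u{\downarrow}$ for every proper subterm $u$ of $t$. As there is no cycle, $t{\downarrow}\ne u{\downarrow}$.
\end{proof}

\section{Expanding Counter Machines}

In~\cite{Notes} a third variable counts the steps of the machine. We cannot spare a variable, so we exclude cycles by using machines in which the sum of the two counters grows at every step.

A \emph{machine} has a finite set $Q$ of states and a finite set of transitions
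\[
\tau=(q,\chi_1,\chi_2,d_1,d_2,q'),\qquad q,q'\in Q,\quad \chi_i\in\{\tZ,\tP\},\quad d_i\in\mathbb Z,
\]
with at most one transition for each triple $(q,\chi_1,\chi_2)$. The transition $\tau$ applies to a configuration $(q,c_1,c_2)\in Q\times\mathbb N^2$ if each $c_i$ passes the test $\chi_i$, where $\tZ$ means zero and $\tP$ means positive. The next configuration is then $(q',c_1+d_1,c_2+d_2)$. The machine halts when no transition applies. It is \emph{expanding} if each transition has an index $i$ with $\chi_i=\tP$, $d_i=-1$ and $d_{3-i}\ge3$.

\begin{lemma}\label{lem:machine}
There is an expanding machine $N$ with a state $q_0$ such that the set of $n\ge1$ for which $N$ halts from $(q_0,n,0)$ is r.e.-complete. Each such halting run ends with $c_1=0<c_2$.
\end{lemma}

\begin{proof}
A FRACTRAN program is a finite list of positive fractions. It repeatedly multiplies a positive integer by the first fraction for which the product is an integer, and halts if there is none. Conway's simulation of register machines~\cite{Conway}, applied to a universal one, gives a program whose set of halting inputs is r.e.-complete. Fix such a program, with its fractions in lowest terms.

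Let $p$ be the product of the denominators and let $W=3p+1$. The fraction chosen for $n$ depends only on $i=n\bmod p$. Call it $\rho_i$ when it exists, and put
\[
w_{i,j}=\lfloor (j+1)W\rho_i\rfloor-\lfloor jW\rho_i\rfloor .
\]
We have $w_{i,j}\ge3$ because $W\rho_i>3$. Moreover $w_{i,j}$ depends only on $j\bmod p$, because $pW\rho_i$ is an integer. The states of $N$ are the $q_i$ and, when $\rho_i$ exists, the $q_{i,j}$, with all indices taken modulo~$p$. Each row of the following table stands for one or two transitions.
\[
\begin{array}{l|l|l|l}
\text{state}&\text{condition}&(d_1,d_2)&\text{next state}\\ \hline
q_i&c_1>0&(-1,W)&q_{i+1}\\
q_i&c_1=0<c_2\text{ and }\rho_i\text{ exists}&(w_{i,0},-1)&q_{i,1}\\
q_{i,j}&c_2>0&(w_{i,j},-1)&q_{i,j+1}\\
q_{i,j}&c_2=0<c_1&(-1,W)&q_1
\end{array}
\]
From $(q_0,n,0)$ the machine reaches $(q_i,0,Wn)$ with $i=n\bmod p$. It halts there if $\rho_i$ does not exist. Otherwise it goes on to a configuration $(q_{i,j},W^2\rho_in,0)$, which has the same successor as $(q_0,W^2\rho_in,0)$. Since $W$ is coprime to $p$, powers of $W$ never affect the choice of fraction. So $N$ halts exactly when the program does.
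\end{proof}

The machine $N$ is fixed from now on.

\section{The Cap Problem Modulo One Rule with Two Variables}\label{sec:two}

In this section the signature is $\{f,g,0\}$, where $f$ is unary, $g$ is binary and $0$ is a constant. The repertoire is $\Pi=\{f,g\}$. We abbreviate $g(t,0)$ by $s(t)$, and call $\overline n=s^n(0)$ a \emph{numeral}.

Configurations will be encoded by terms $g(\overline u,\overline v)$. Read backwards, the rule replaces such a term by several others, one for each of a fixed list of moves, and all of them must be derived. Moves that do not follow the machine soon lead to two derivable numerals, from which the intruder finishes by (C). The derivable numerals must therefore form a suitable infinite, eventually periodic set. The same rule generates this set, because large numerals are themselves instances of its right-hand side.

\medskip
\noindent\textbf{The control graph.}
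The vertices are the states of $N$, five vertices $\tau_1,\dots,\tau_5$ for each transition~$\tau$, and six vertices $\beta_0,\dots,\beta_5$. The edges form the cycle
\[
\beta_0\to\beta_1\to\dots\to\beta_5\to\beta_0
\]
and, for each $\tau=(q,\chi_1,\chi_2,d_1,d_2,q')$, the path
\[
q\to\tau_1\to\dots\to\tau_5\to q'.
\]
There are no loops, parallel edges or cycles of length two. Each edge $e$ has a \emph{weight} $(\delta_e,\delta'_e)$. It is $(d_1,d_2-1)$ for $\tau_5\to q'$, it is $(1,0)$ for $\beta_5\to\beta_0$, and it is $(0,0)$ for all other edges.

Give the states level $0$, and give $\tau_j$ and $\beta_j$ level $j$. List the vertices in order of nondecreasing level and assign them the \emph{labels} $\lambda(v)=4,4^2,\dots,4^\nu$ in that order. Let $K=4^{\nu+1}$. For an edge $e$ from $v$ to $w$, put $\partial_e=\lambda(w)-\lambda(v)$.

\medskip
\noindent\textbf{The rule.}
For each edge $e$ define
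\[
a_e=H-\delta'_eK-1,\qquad b_e=H+\delta_eK+\partial_e-1,
\]
where $H$ is a multiple of $K$ large enough to make every $a_e$ positive. Then
\[
b_e-a_e=(\delta_e+\delta'_e)K+\partial_e>0 .
\]
Indeed, an edge leaving level $5$ has $\delta_e+\delta'_e\ge1$ and $|\partial_e|<K$, while any other edge has weight $(0,0)$ and $\partial_e>0$. Choose $m$ larger than every $b_e$, so that $0<a_e<b_e<m$. Let $l_1,\dots,l_k$ be the terms
\[
g\bigl(s^{b_e}(y),\,s^{m-a_e}(x)\bigr),\qquad e\text{ an edge}.
\]
Put $G_k=l_k$, and $G_i=g(l_i,G_{i+1})$ for $i<k$. The system $R$ consists of the plain rule
\[
f(G_1)\ \to\ r,\qquad\text{where } r=g(s^m(x),y).
\]

\noindent\textbf{The intruder's knowledge.}
Let $T\ge H+13m$ be a multiple of $K$. For a vertex $v$ and $c\in\mathbb Z$, put
\[
\val(v,c)=T+cK+\lambda(v).
\]
Extend the tests to all integers by setting $\tZ=\{c: c\le0\}$ and $\tP=\{c:c\ne0\}$. Assign to each vertex $v$ a set $I(v)\subseteq\mathbb Z$ as follows. For a transition $\tau$ with tests $\chi_1,\chi_2$, let
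\[
I(\tau_1)=\chi_1,\qquad I(\tau_2)=\emptyset\ \text{ if }\chi_2=\tZ,\qquad I(\tau_4)=\emptyset\ \text{ if }\chi_2=\tP .
\]
In all other cases let $I(v)=\mathbb Z$. Now define
\begin{align*}
L_0&=\{\val(v,c): v\text{ a vertex},\ c\in I(v)\},\\
L_1&=\{\val(\beta_1,c):c\le0\}\cup\{\val(\beta_3,c):c\ne0\},\\
L&=\{0\}\cup\{n\ge1: n\in L_0\text{ or }n+H-1\in L_1\},\\
S&=\{\overline n: 0\le n\le T+K+m,\ n\notin L\}.
\end{align*}

Our main result is the following theorem. Its proof comes after five claims.

\begin{theorem}\label{thm:two}
The system $R$ is an $LM$-system over $\{f,g,0\}$ consisting of one right-linear rule with two variables. For the repertoire $\{f,g\}$ and the fixed finite set $S$, the set of terms deducible modulo $R$ is r.e.-complete. In particular it is undecidable.
\end{theorem}

Call a term a \emph{pair} if it has the form $g(t,t')$ with $t'\ne0$. Every $\sigma(l_i)$ is a pair. For $i<k$ the term $\sigma(G_i)$ is a pair whose first argument is a pair, so it is neither a numeral nor an instance of $r$. It can therefore be derived only by (C). We will use the following consequence:
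\begin{itemize}
\item[($\dagger$)] $\sigma(G_1)\in D$ if and only if every $\sigma(l_i)\in D$, and a derivation of $\sigma(G_1)$ contains a derivation of each $\sigma(l_i)$.
\end{itemize}

\begin{claim}\label{cl:LM}
$R$ is an $LM$-system.
\end{claim}

\begin{proof}
By Lemma~\ref{lem:plain} it suffices to exclude a cycle of $\triangleright$. A cycle gives an infinite path of terms of bounded size. As $\sigma(G_i)$ is not an instance of $r$ for $i<k$, each step $\sigma(r)\triangleright\sigma(G_1)$ on the path is followed by subterm steps that lead to some $\sigma(l_i)$. Contract these steps into one \emph{jump} from $\sigma(r)$ to $\sigma(l_i)$.

A jump with $\sigma(y)=0$ leads from a term $s^{m+1}(t)$ to $g(\overline{b_e},s^{m-a_e}(t))$. The latter is not an instance of $r$, since $b_e<m$, so the next step goes to one of its arguments. No subterm of $\overline{b_e}$ is an instance of $r$, so no infinite path starts there. The next term is therefore $s^{m-a_e}(t)$, a proper subterm of $s^{m+1}(t)$. Replace each such jump, together with the step after it, by subterm steps. The path is still infinite and of bounded size.

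Every remaining jump has $\sigma(y)\ne0$. It leads from a pair to a pair, preserves the number of subterm occurrences that are pairs, and increases the size by $2(b_e-a_e)$. A subterm step never increases that number, and it lowers it when it starts at a pair. So the number is eventually constant. There are infinitely many jumps, since subterm steps decrease size. Once the number is constant, a jump can only be followed by another jump. The size then grows without bound, a contradiction.
\end{proof}

We next determine the derivable numerals.

\begin{claim}\label{cl:num}
For every $n\in\mathbb N$, we have $\overline n\in D$ if and only if $n\notin L$.
\end{claim}

\begin{proof}
The labels are distinct modulo $K$, and they, $K$, $H$ and $T$ are multiples of $4$. The definition of $L$ therefore gives three facts.
\begin{itemize}
\item[(a)] Positive members of $L$ are congruent to $0$ or $1$ modulo $4$, according as they come from $L_0$ or $L_1$. Since $b_e\equiv3\pmod 4$ and $b_e<m$, each $\overline{b_e}$ is in $S$.
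\item[(b)] Of the positive integers in a residue class modulo $K$, the set $L$ contains none, all, an initial segment, or all but one.
\item[(c)] For $n\ge T+K$, membership in $L$ depends only on $n\bmod K$.
\end{itemize}
The constant $0$ is not in $D$, as it is not in $S$, not in $\Pi$, and not an instance of $r$. Hence no derivation of a numeral ends with (C). If $n\le m$, then $\overline n$ is not an instance of $r$, and the claim follows from the definition of $S$.

Let $n>m$ and use induction. Now $\overline n=\sigma(r)$ with $\sigma(y)=0$, and the terms $\sigma(l_i)$ are the pairs $g(\overline{b_e},\overline{n-1-a_e})$. These are neither in $S$ nor instances of $r$, so they can be derived only by (C). By ($\dagger$), (a) and the induction hypothesis,
\[
\overline n\in D\iff \overline n\in S\ \text{ or }\ n-1-a_e\notin L\text{ for every edge }e.
\]
The numbers $n-1-a_e=n-H+\delta'_eK$ are positive, smaller than $n$, and congruent to $n$ modulo~$K$. They take at least two values, because $\delta'_e=0$ on some edges and $\delta'_e=d_2-1\ne0$ on others. If $n\in L$, then one of them is in $L$ by (b), and so $\overline n\notin D$. If $n\notin L$, then either $\overline n\in S$, or $n>T+K+m$ and none of them is in $L$ by (c). In both cases $\overline n\in D$.
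\end{proof}

A \emph{point} is a tuple $(u,v)$ of positive integers, which we identify with the term $g(\overline u,\overline v)$. It is \emph{live} if $u\in L$ or $v\in L$. When $u\ge m$, each edge $e$ gives a \emph{move}
\[
(u,v)\ \longmapsto\ (v+b_e,\ u-a_e).
\]

\begin{claim}\label{cl:points}
A point that is not live is in $D$. A live point $(u,v)$ with $u\ge m$ is in $D$ if and only if every move from it leads into $D$. In that case each derivation of the point properly contains a derivation of the result of each move.
\end{claim}

\begin{proof}
A point is not a numeral, so (K) does not apply. By Claim~\ref{cl:num}, (C) applies exactly when the point is not live. If $u\ge m$, the point is an instance $\sigma(r)$, and the terms $\sigma(l_i)$ are the results of the moves. Now use ($\dagger$).
\end{proof}

To follow the moves we change coordinates, writing $[X\mid Y]$ for the point $(Y,\,X-H+1)$. The move along $e$ becomes
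\begin{equation}\label{eq:move}
[X\mid Y]\ \longmapsto\ [\,Y+\delta'_eK\mid X+\delta_eK+\partial_e\,].
\end{equation}
From now on $X$ and $Y$ are multiples of $4$, a property that moves preserve. For such points,
\begin{equation}\label{eq:live}
[X\mid Y]\text{ is live}\iff Y\in L_0\ \text{ or }\ X\in L_1 .
\end{equation}
The \emph{code} of a configuration $(q,c_1,c_2)$ is the point $[\val(q,c_1)\mid\val(\beta_0,c_2)]$. It is live, and both of its original coordinates are at least $13m$. A move lowers the smaller coordinate by less than $m$. So any twelve moves can be made from a code, and both coordinates stay at least $m$.

The next claim says that residues modulo $K$ identify paths of length one or two.

\begin{claim}\label{cl:labels}
Let $v,w$ be vertices and let $e,e'$ be edges.
\begin{itemize}
\item[(a)] If $\lambda(v)+\partial_e\equiv\lambda(w)\pmod K$, then $e$ goes from $v$ to $w$.
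\item[(b)] If $\lambda(v)+\partial_e+\partial_{e'}\equiv\lambda(w)\pmod K$, then $e$ and $e'$, in some order, form a path from $v$ to~$w$.
\end{itemize}
\end{claim}

\begin{proof}
A sum of at most three labels is less than $K$, and its base-$4$ digits determine the multiset of its summands. Let $e$ go from $o$ to $t$, and $e'$ from $o'$ to $t'$.

In (a) we get the equality of multisets $\{v,t\}=\{w,o\}$. Since $t\ne o$, we have $v=o$ and $t=w$.

In (b) we get $\{v,t,t'\}=\{w,o,o'\}$. If $v$ were neither $o$ nor $o'$, then $v=w$ and $\{t,t'\}=\{o,o'\}$, which would give a loop or a cycle of length two. By symmetry assume $v=o$. Then $\{t,t'\}=\{w,o'\}$, and $t'\ne o'$ gives $t=o'$ and $t'=w$.
\end{proof}

\begin{claim}\label{cl:round}
There is a sequence of twelve moves from the code of $(q,c_1,c_2)$ that visits only live points if and only if a transition applies to $(q,c_1,c_2)$. Every such sequence ends at the code of the next configuration.
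\end{claim}

\begin{proof}
Take such a sequence, with edges $e_1,\dots,e_{12}$. Identify each vertex with its label modulo $K$. Define residues by $A_0=q$, $B_0=\beta_0$ and
\[
A_j=A_{j-1}+\partial_{e_{2j-1}},\qquad B_j=B_{j-1}+\partial_{e_{2j}}\qquad(1\le j\le6).
\]
By \eqref{eq:move}, the point after move $2j-1$ is $[B_{j-1}\mid A_j]$ modulo $K$, and the point after move $2j$ is $[A_j\mid B_j]$ modulo $K$. Since they are live, \eqref{eq:live} gives:
\begin{itemize}
\item[(A)] $A_j$ is a vertex, unless $B_{j-1}\in\{\beta_1,\beta_3\}$;
\item[(B)] $B_j$ is a vertex, unless $A_j\in\{\beta_1,\beta_3\}$.
\end{itemize}
Suppose that $B_{j-1}=\beta_{j-1}$ and that $A_j$ is not on the $\beta$-cycle. Then (B) and Claim~\ref{cl:labels}(a) force $e_{2j}$ to be the edge leaving $\beta_{j-1}$, so that $B_j=\beta_{j\bmod6}$. We use this observation at each of the following stages.
\begin{itemize}
\item[1.] By (A), $A_1$ is a vertex. By Claim~\ref{cl:labels}(a), $e_1$ is the edge $q\to\tau_1$ for some transition $\tau=(q,\chi_1,\chi_2,d_1,d_2,q')$. So $A_1=\tau_1$ and $B_1=\beta_1$.
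\item[2.] By Claim~\ref{cl:labels}(a), $A_2$ is either $\tau_2$ or not a vertex. In both cases $B_2=\beta_2$.
\item[3.] By (A), $A_3$ is a vertex. By Claim~\ref{cl:labels}(b), $e_3$ and $e_5$ are the edges of $\tau_1\to\tau_2\to\tau_3$, in some order. So $A_3=\tau_3$ and $B_3=\beta_3$.
\item[4.] As in stage 2, $A_4$ is either $\tau_4$ or not a vertex, and $B_4=\beta_4$.
\item[5.] As in stage 3, $e_7$ and $e_9$ are the edges of $\tau_3\to\tau_4\to\tau_5$, in some order. So $A_5=\tau_5$ and $B_5=\beta_5$.
\item[6.] By (A), $A_6$ is a vertex. So $e_{11}$ is $\tau_5\to q'$, and $e_{12}$ is $\beta_5\to\beta_0$.
\end{itemize}
The first ten edges have weight $(0,0)$, and the last two have weights $(d_1,d_2-1)$ and $(1,0)$. By \eqref{eq:move} the final point is
\[
[\val(q',c_1+d_1)\mid\val(\beta_0,c_2+d_2)].
\]

It remains to check that $\tau$ applies. After move $1$ the point is $[\val(\beta_0,c_2)\mid\val(\tau_1,c_1)]$. It is live, so $c_1$ passes $\chi_1$. Suppose $\chi_2=\tZ$. After move $3$ the point is $[\val(\beta_1,c_2)\mid Y]$ with $Y\equiv A_2$. By stage 2 and $I(\tau_2)=\emptyset$, we have $Y\notin L_0$. Hence $\val(\beta_1,c_2)\in L_1$, that is, $c_2=0$. Suppose instead $\chi_2=\tP$. The same argument after move $7$, using stage 4 and $I(\tau_4)=\emptyset$, gives $\val(\beta_3,c_2)\in L_1$, that is, $c_2>0$.

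Conversely, let $\tau$ apply. Alternate between the edges of its path and those of the $\beta$-cycle, each taken in order, beginning with $q\to\tau_1$. Every point $[X\mid Y]$ reached has $Y\in L_0$, except after move $3$ when $\chi_2=\tZ$ and after move $7$ when $\chi_2=\tP$. In these two cases $X\in L_1$, because $c_2$ passes $\chi_2$. So all the points are live.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
By Claim~\ref{cl:LM}, $R$ is an $LM$-system. Let $M_n$ be the code of $(q_0,n,0)$. It is computable from $n$, and it is irreducible because it does not contain $f$. By Lemmas~\ref{lem:D} and~\ref{lem:machine}, it suffices to show that $M_n\in D$ if and only if $N$ halts from $(q_0,n,0)$.

Suppose $M_n\notin D$. By Claim~\ref{cl:points}, a point outside $D$ is live, and if its first coordinate is at least $m$ then some move from it stays outside $D$. We can thus make twelve moves from $M_n$ through live points outside $D$. By Claim~\ref{cl:round}, the configuration has a successor whose code is again outside $D$. Repeating the argument shows that $N$ does not halt.

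Suppose $N$ does not halt. Claim~\ref{cl:round} gives an infinite sequence of moves from $M_n$ through live points. By Claim~\ref{cl:points}, a derivation of $M_n$ would contain an infinite descending chain of proper subderivations. Hence $M_n\notin D$.
\end{proof}

\section{The Cap Problem Modulo One Linear Rule}\label{sec:lin}

The rule of Section~\ref{sec:two} makes one copy of the counters for every move. A linear rule cannot do so. We now give each transition its own slot in a list, and let the intruder choose the slot that receives the only copy of the configuration.

The signature contains constants $0$ and $\kappa$, unary symbols $\tZ$, $\tP$ and $h$, a binary symbol $g$, the states of $N$ as binary symbols, and a symbol $f$ whose arity is determined by the rule below. The repertoire consists of all symbols except $\kappa$, and $S=\{h(\kappa)\}$. Thus every ground term without $\kappa$ is in $D$. A configuration $(q,c_1,c_2)$ is represented by the \emph{configuration term}
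\[
q\bigl(\tP^{c_1}(\tZ(\kappa)),\ \tP^{c_2}(\tZ(0))\bigr).
\]
For each transition $(q,\chi_1,\chi_2,d_1,d_2,q')$ form the two terms
\[
u=q(\chi_1(x),\chi_2(y)),\qquad v=q'\bigl(\tP^{d_1}(\chi_1(x)),\tP^{d_2}(\chi_2(y))\bigr),
\]
where $\tP^{-1}(\tP(t))$ means $t$. For each state $q$ that has no transition for the triple $(q,\tZ,\tP)$, form
\[
u=q(\tZ(x),\tP(y)),\qquad v=q(h(x),\tP(\tP(y))).
\]
List all of these as $u_j(x,y)$ and $v_j(x,y)$ for $1\le j\le k$. Then $k\ge2$, all these terms are linear, the $u_j$ are pairwise non-unifiable, and $|v_j|>|u_j|$. No $v_j(0,0)$ is an instance of any $u_i$, because one of its two arguments is $0$ or $h(0)$.

Write $\langle t_1,\dots,t_n;\,t\rangle$ for $g(t_1,g(t_2,\dots,g(t_n,t)\dots))$. Let $\ell=2^k$ and
\[
r=\langle p_1,\dots,p_\ell;\,z_0\rangle,
\]
where $p_{2^j}=u_j(x_j,y_j)$ for $1\le j\le k$, and the other entries are variables $z_1,\dots,z_{\ell-k}$. All the variables named here are distinct.

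For a term $t$, define entries $t_n$ for $-\ell<n\le\ell$ by
\[
t_0=t,\qquad t_{2^i-2^j}=u_i(0,0)\quad(1\le i,j\le k,\ i\ne j),\qquad t_n=0\ \text{ otherwise}.
\]
This is well defined, since the differences $2^i-2^j$ with $i\ne j$ are nonzero and pairwise distinct. Put
\[
\Phi_o(t)=\langle t_{o+1},\dots,t_\ell;\,0\rangle\quad(-\ell\le o\le\ell),\qquad \Phi(t)=\Phi_{-\ell}(t).
\]
We call the terms $\Phi_o(t)$ the \emph{suffixes} of $\Phi(t)$. The system $R'$ consists of the plain linear rule
\[
f\bigl(\Phi(v_1(x_1,y_1)),\dots,\Phi(v_k(x_k,y_k)),\,z_0,\dots,z_{\ell-k}\bigr)\ \to\ r .
\]

\begin{theorem}\label{thm:lin}
The system $R'$ is an $LM$-system consisting of one linear rule, in which $\kappa$ does not occur. For $S=\{h(\kappa)\}$ and the repertoire of all symbols other than $\kappa$, the set of terms deducible modulo $R'$ is r.e.-complete.
\end{theorem}

The proof rests on three claims. The first locates the instances of $r$ among the suffixes.

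\begin{claim}\label{cl:slots}
$\Phi_o(t)$ is an instance of $r$ if and only if $o=-2^j$ and $t=u_j(X,Y)$ for some $j$ and some terms $X,Y$. The matching substitution then sends $(x_j,y_j)$ to $(X,Y)$, every other $(x_i,y_i)$ to $(0,0)$, and every $z_i$ to a ground term without $\kappa$.
\end{claim}

\begin{proof}
Suppose $\Phi_o(t)$ is an instance of $r$. Then $t_{o+2^i}$ is an instance of $u_i$ for every $i$. As $k\ge2$, there is an $i$ with $o+2^i\ne0$. The $u_j$ are pairwise non-unifiable, so this entry must be $u_i(0,0)$. Hence $o+2^i=2^i-2^j$ for some $j$. It follows that $o=-2^j$ and that $t=t_{o+2^j}$ is an instance of $u_j$.

Conversely, let $o=-2^j$ and $t=u_j(X,Y)$. The suffix has at least $\ell$ entries. It has $t$ in place $2^j$, and $u_i(0,0)$ in place $2^i$ for $i\ne j$. Since $r$ is linear, the suffix is an instance of $r$ as described.
\end{proof}

\begin{claim}\label{cl:LMlin}
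$R'$ is an $LM$-system.
\end{claim}

\begin{proof}
Suppose $\triangleright$ has a cycle. Call a step from $\sigma(r)$ to $\Phi(v_j(\sigma(x_j),\sigma(y_j)))$ a \emph{jump}. All other steps lead to proper subterms, so the cycle contains a jump. Let $\Phi(t)$ be the target of a jump on the cycle, and $\Phi(t')$ the target of the next one. That next jump starts at a subterm of $\Phi(t)$ with root $g$. There are two cases.
\begin{itemize}
\item[(i)] It starts at a subterm of $t$. Then $t'$ has fewer occurrences of $g$ than $t$, because the $v_j$ are linear and do not contain $g$.
\item[(ii)] It starts at a suffix. By Claim~\ref{cl:slots}, $t=u_j(X,Y)$, and $t'$ is $v_j(X,Y)$ or some $v_i(0,0)$.
\end{itemize}
In particular, for every target $\Phi(t)$ on the cycle, $t$ contains $g$ or is an instance of some $u_j$. Applied to $t'$, this excludes $t'=v_i(0,0)$. So in case (ii), $t'$ has as many occurrences of $g$ as $t$, and $|t'|>|t|$. From each target to the next, either the number of occurrences of $g$ falls, or it stays the same and the size grows. This is impossible on a cycle, and Lemma~\ref{lem:plain} applies.
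\end{proof}

\begin{claim}\label{cl:step}
Let $t$ be a configuration term of the form $u_j(X,Y)$, and let $t'=v_j(X,Y)$. If $\Phi(t')\in D$, then $\Phi(t)\in D$. Conversely, every derivation of $\Phi(t)$ properly contains a derivation of $\Phi(t')$.
\end{claim}

\begin{proof}
By Claim~\ref{cl:slots}, (R) derives $\Phi_{-2^j}(t)$ from $\Phi(t')$ and from ground terms without $\kappa$. The entries in front of this suffix do not contain $\kappa$ either, so (C) then gives $\Phi(t)$.

For the converse, note that $t\notin D$. Indeed, $t$ contains neither $g$ nor $h$, so a derivation could use only (C), which cannot produce $\kappa$. In a derivation of $\Phi(t)$, follow the second premises of (C) from one suffix to the next. No suffix is in $S$, and (C) cannot derive $\Phi_{-1}(t)=g(t,\Phi_0(t))$. Hence some suffix is derived by (R). Since $t$ is an instance of no $u_i$ other than $u_j$, Claim~\ref{cl:slots} shows that $\Phi(t')$ is one of the premises.
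\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lin}]
By Claim~\ref{cl:LMlin}, $R'$ is an $LM$-system. Let $t^{(0)},t^{(1)},\dots$ be the configuration terms of the run of $N$ from $(q_0,n,0)$. Consecutive ones have the form $u_j(X,Y)$ and $v_j(X,Y)$. The term $\Phi(t^{(0)})$ is irreducible and computable from $n$.

If the run is infinite, Claim~\ref{cl:step} shows that $\Phi(t^{(0)})$ has no finite derivation. If the run halts, then by Lemma~\ref{lem:machine} its last term is $q(\tZ(\kappa),\tP^c(\tZ(0)))$ with $c>0$, and there is no transition for $(q,\tZ,\tP)$. This term is $u_j(X,Y)$ for an index $j$ with
\[
v_j(X,Y)=q\bigl(h(\kappa),\tP^{c+1}(\tZ(0))\bigr).
\]
Now $\Phi(v_j(X,Y))\in D$ by (K) and (C). Applying Claim~\ref{cl:step} backwards along the run gives $\Phi(t^{(0)})\in D$. The theorem follows from Lemmas~\ref{lem:D} and~\ref{lem:machine}.
\end{proof}

\section{Minimality}\label{sec:min}

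Finally we show that the parameters in Theorem~\ref{thm:two} cannot be lowered. This follows from a known decidability result for a class of clauses introduced by Comon-Lundh and Cortier~\cite{CC}. We need the following special case of the bound of Seidl and Verma.

\begin{theorem}[\cite{SV}]\label{thm:SV}
Satisfiability is decidable in exponential time for finite sets of Horn clauses over a unary predicate $P$ in which every clause has at most one variable or has the form $P(x_1)\wedge\dots\wedge P(x_n)\Rightarrow P(h(x_1,\dots,x_n))$.
\end{theorem}

\begin{corollary}\label{cor:one}
The cap problem is decidable in exponential time for convergent forward-closed systems in which each rule has at most one variable, possibly repeated.
\end{corollary}

\begin{proof}
Write (K), (C) and (R) as Horn clauses over $P$. They have the forms allowed in Theorem~\ref{thm:SV}, and their least Herbrand model is $D$. By Lemma~\ref{lem:D}, $M$ is deducible exactly when these clauses together with $\neg P(M)$ are unsatisfiable.
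\end{proof}

\begin{corollary}
Suppose the cap problem modulo an $LM$-system $R$ is undecidable. Then some rule of $R$ has at least two variables. Moreover, the signature contains a constant and two symbols of positive arity, one of which has arity at least two.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:one}, some rule $l\to r$ has at least two variables. They all occur in $l$, so $l$ contains a symbol of arity at least two. If $r$ were ground, this rule and a renamed copy $l'\to r$ would put $l\approx l'$ into $\RHS(R)$. That equation has the same root symbol on both sides, contrary to quasi-determinism. So $r$ is not ground. By quasi-determinism again, $r$ is not a variable and its root differs from that of $l$. The two roots are therefore distinct symbols of positive arity. A constant is needed for ground terms to exist.
\end{proof}

Theorem~\ref{thm:two} attains all of these bounds at once, with a single rule.

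\end{document}
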